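\documentclass[letterpaper,twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hth}{\hat{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Agreement of MDL, Bayesian and Frequentist Inference Beyond
Transformation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We say that minimum description length (MDL), Bayesian and frequentist
inference coincide in an exponential family if conditional normalized
maximum likelihood equals prediction with Jeffreys' prior, and every
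likelihood ratio region for the full parameter has posterior probability
equal to its coverage probability. The classical examples have a
transitive group of symmetries. We prove that no such group is needed. In
every dimension $d\geq4$ we construct a continuum of inequivalent regular
exponential families in which the three approaches coincide from the first
observation, although the orbits of their symmetry groups have dimension
three. These families are self-conjugated and are not products. In
dimension four they deform the complex $2\times2$ Wishart family. A second
construction gives, for every complex linear code, a Gaussian family in
which the approaches coincide from the second observation. For generic
proper codes this family is neither a transformation model nor
self-conjugated. In contrast, in a centered Gaussian linear concentration
model the approaches coincide for all large sample sizes if and only if the
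model comes from a Jordan algebra.
\end{abstract}

\section{Introduction}

A sample $x^{m}=x_{1},\dots,x_{m}$ from an iid model can be used to predict
the next observations $x_{m+1}^{n}$, and it can be used to give a region
for the unknown parameter. The first task has a minimax solution and a
Bayesian solution, and the second has a frequentist solution and a Bayesian
solution. Harremo\"es \cite{Harremoes2018} asked for the models in which
these solutions are the same. In the familiar examples the agreement is
explained by a group that makes all parameter values look alike. We will
show that agreement also occurs where this explanation is not available.

Let $(P_{\theta})_{\theta\in\Theta}$ be a natural exponential family on
$\R^{d}$ with densities
\[
p_{\theta}(x)=\exp\left(\theta\cdot x-A(\theta)\right)
\]
with respect to a measure $\lambda$. All families will be \emph{regular}.
This means that the set $\Theta$ where the cumulant generating function $A$
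is finite is open, and that the Hesse matrix $\nabla^{2}A$ is positive
definite. Then $\nabla A$ is a diffeomorphism from $\Theta$ onto the
interior $M$ of the convex support of $\lambda$ \cite{BN1978}. A sample
with average $\bar{x}\in M$ has maximum likelihood estimate
$\hth=(\nabla A)^{-1}(\bar{x})$. The information divergence
$D(P_{\hth}\Vert P_{\theta})$ is the \emph{Bregman divergence}
\[
D_{A}(\theta,\hth)=A(\theta)-A(\hth)-(\theta-\hth)\cdot\nabla A(\hth),
\]
and the likelihood satisfies
\begin{equation}
p_{\theta}(x^{m})=e^{-mD_{A}(\theta,\hth)}\,p_{\hth}(x^{m}).\label{eq:robust}
\end{equation}
The \emph{conjugated family}, when it exists, has the convex conjugate
$A^{*}$ as cumulant generating function. A family is \emph{self-conjugated}
if $A^{*}-A\circ B$ is affine for some affine bijection $B:M\to\Theta$.

\emph{Jeffreys' prior} is the measure
$\mathrm{d}\nu=|\nabla^{2}A|^{1/2}\dd\theta$. It is the volume of the
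Fisher metric, so in any coordinates it can be read off from the quadratic
part of $D_{A}$. The posterior is proportional to
$e^{-mD_{A}(\theta,\hth)}\dd\nu(\theta)$, and the Bayesian predictor is the
posterior mean of $p_{\theta}(x_{m+1}^{n})$.

The MDL predictor with minimax conditional regret is \emph{conditional
normalized maximum likelihood} (CNML) \cite{Rissanen2007},
\[
\frac{\sup_{\theta}p_{\theta}(x^{n})}
{\int\sup_{\theta}p_{\theta}(x^{m}y^{n-m})\dd\lambda^{n-m}(y^{n-m})}.
\]
If it is Bayesian for all horizons $n$, then the prior has to be Jeffreys'
prior \cite{Hedayati2012,Bartlett2013,Harremoes2018}.

Bayesian and frequentist inference will be compared on the \emph{divergence
balls}
\begin{equation}
\left\{ \theta\in\Theta\mid D_{A}(\theta,\hth)\leq\varrho\right\} ,\label{eq:ball}
\end{equation}
as was done for the Gaussian location family in \cite{Harremoes2018}. By
(\ref{eq:robust}) these are the likelihood ratio regions.

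\begin{defn}
\label{def:coincide}The \emph{three approaches coincide from sample size}
$m_{0}$ if the following holds for every $m\geq m_{0}$.
\begin{enumerate}
\item The average of $m$ observations lies in $M$ almost surely, and
Jeffreys' posterior is proper for every $\bar{x}\in M$.
\item For every $n>m$ and every $x^{m}$ with average in $M$, CNML equals
the Bayesian predictor with Jeffreys' prior.
\item For all $\varrho\geq0$, $\bar{x}\in M$ and $\theta_{0}\in\Theta$, the
posterior probability of (\ref{eq:ball}) given $\bar{x}$ equals the
probability under $P_{\theta_{0}}$ that the random ball covers
$\theta_{0}$.
\end{enumerate}
\end{defn}

An \emph{equivalence} of two families is a bijection of their parameter
spaces that preserves information divergence. A \emph{symmetry} is an
equivalence of a family with itself. Divergence is preserved by invertible
transformations of the data and by reduction to a sufficient statistic.
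Hence the symmetries of a \emph{transformation model} act transitively on
$\Theta$, whatever sample space is used to describe the model.

\section{Main results}

The normalizing constants of the saddle point approximations for the
conjugated family and for the family itself are
\begin{align*}
J_{t}(\hth) & =\int_{\Theta}e^{-tD_{A}(\theta,\hth)}\dd\nu(\theta),\\
J_{t}^{*}(\theta) & =\int_{\Theta}e^{-tD_{A}(\theta,\hth)}\dd\nu(\hth).
\end{align*}
The connection between CNML and constancy of $J_{t}$ comes from
\cite{Bartlett2013,Harremoes2018}. The next lemma adds the frequentist
side. We write $\tau=2\pi$.

\begin{lem}
\label{lem:key}The three approaches coincide from sample size $m_{0}$ if
and only if, for every integer $t\geq m_{0}$, the functions $J_{t}$ and
$J_{t}^{*}$ equal one and the same finite constant $C(t)$. In that case the
renormalized saddle point approximation is exact at these sample sizes.
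\end{lem}

\begin{IEEEproof}
Assume that $J_{t}=J_{t}^{*}=C(t)$, and let $m\geq m_{0}$. Let
$\lambda_{m}$ be the image under $\nabla A$ of the measure
\begin{equation}
C(m)^{-1}e^{m\left(A(\hth)-\hth\cdot\nabla A(\hth)\right)}\dd\nu(\hth).\label{eq:lambda}
\end{equation}
The identity $J_{m}^{*}=C(m)$ says that
$\int e^{m\theta\cdot x}\dd\lambda_{m}(x)=e^{mA(\theta)}$. By uniqueness
of Laplace transforms, $\lambda_{m}$ is the image of $\lambda^{m}$ under
averaging. Thus the average lies in $M$ almost surely, and $\hth$ has
distribution
\[
C(m)^{-1}e^{-mD_{A}(\theta,\hth)}\dd\nu(\hth),
\]
which is the renormalized saddle point approximation. The posterior is the
same expression with $\dd\nu(\theta)$ in place of $\dd\nu(\hth)$. Under
both distributions the bounded variable $e^{-D_{A}}$ has $j$th moment
$C(m+j)/C(m)$. This proves conditions 1 and 3.

If the average of $x^{m}$ lies in $M$, then so does the average of every
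extension $x^{n}$ by points of the support of $\lambda$. By
(\ref{eq:robust}),
\[
\int p_{\theta}(x^{n})\dd\nu(\theta)=C(n)\sup_{\theta}p_{\theta}(x^{n}).
\]
Normalizing both sides over $x_{m+1}^{n}$ gives condition 2.

Conversely, assume that the approaches coincide and fix $m\geq m_{0}$. By
condition 3 the posterior moments $J_{m+j}(\hth)/J_{m}(\hth)$ of
$e^{-D_{A}}$ do not depend on $\hth$. Laplace's method gives
$J_{t}(\hth)\sim(\tau/t)^{d/2}$ for each $\hth$. Letting $j\to\infty$ shows
that $J_{m}$ is a constant $C(m)$.

By (\ref{eq:robust}) the distribution of $\hth$ has the form
$e^{-mD_{A}(\theta,\hth)}\dd\sigma(\hth)$, where $\sigma$ is locally finite
and does not depend on $\theta$. Condition 3 gives
\[
\int e^{-tD_{A}(\theta,\hth)}\dd\sigma(\hth)=C(t)/C(m)
\]
for all integers $t\geq m$. Let $f$ be continuous with compact support, and
put
$f_{t}(\hth)=C(t)^{-1}\int f(\theta)e^{-tD_{A}(\theta,\hth)}\dd\nu(\theta)$.
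Fubini's theorem gives $\int f_{t}\dd\sigma=\int f\dd\nu/C(m)$. The
functions $f_{t}$ are bounded by $\sup|f|$ and converge pointwise to $f$.
If $\theta$ is in the support of $f$ and $\hth$ is outside a fixed compact
neighborhood of it, then $D_{A}\geq\varepsilon>0$, because $D_{A}$ is
convex in $\nabla A(\hth)$. Such $\hth$ contribute at most
$e^{-(t-m)\varepsilon}C(t)^{-1}\int|f|\dd\nu$, which tends to zero. Hence
$\sigma=\nu/C(m)$, and so $J_{m}^{*}=C(m)$.
\end{IEEEproof}

\begin{rem}
\label{rem:exist}The integrals make sense for any smooth function $A$ with
positive definite Hesse matrix on an open convex set $\Theta$. Suppose that
$J_{1}^{*}$ is a finite constant and that $A\to\infty$ at every boundary
point of $\Theta$. Then (\ref{eq:lambda}) with $m=1$ gives a measure with
Laplace transform $e^{A}$ on $\Theta$. By convexity the transform is
infinite outside $\Theta$. Thus $A$ is the cumulant generating function of
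a regular family.
\end{rem}

\begin{lem}
\label{lem:affine}An equivalence $L:\Theta\to\Theta'$ of two regular
families is affine, and $A'\circ L-A$ is an affine function.
\end{lem}

\begin{IEEEproof}
The constants and the differences
$D_{A}(\cdot,\hth_{1})-D_{A}(\cdot,\hth_{2})$ span the affine functions on
$\Theta$, and likewise on $\Theta'$. Hence $f\circ L$ is affine whenever
$f$ is affine. The last claim holds because $D_{A}(\cdot,\hth)-A$ is
affine.
\end{IEEEproof}

Our main tool is an operation that adds two dimensions to a family. On
$\R^{3}$ we use the Lorentz form
$\langle z,z'\rangle=z_{0}z_{0}'-z_{1}z_{1}'-z_{2}z_{2}'$. On the cone
$\mathcal{C}=\{z\mid z_{0}>(z_{1}^{2}+z_{2}^{2})^{1/2}\}$ we define the
concave function
\[
R(z)=\left(z_{0}^{2}-z_{1}^{2}-z_{2}^{2}\right)^{1/2}.
\]
The set $H=\{z\in\mathcal{C}\mid R(z)=1\}$ is the hyperbolic plane, with
distance $\delta$ given by
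$\cosh\delta=\langle\omega,\hat{\omega}\rangle$. Polar coordinates give
\begin{equation}
\int_{H}e^{-c(\cosh\delta-1)}\dd\omega=\frac{\tau}{c},\qquad c>0,\label{eq:hyp}
\end{equation}
since a circle of radius $\delta$ has length $\tau\sinh\delta$. The
operation replaces one linear coordinate of the parameter by $R(z)$.

\begin{lem}
\label{lem:lift}Let $A_{0}$ be smooth with positive definite Hesse matrix
on an open convex set $\Omega\subseteq\R^{k}$. Let $D_{0}$ be its
divergence and $\nu_{0}$ its Jeffreys measure. Let $p,q\in\R^{k}$ satisfy
$p\cdot q=1$ and $\Omega+cq\subseteq\Omega$ for $c\geq0$. Assume that
\[
\varphi(s)=p\cdot s,\qquad\psi(s)=-q\cdot\nabla A_{0}(s)
\]
are positive on $\Omega$, and that for some $t>0$ and $K(t)<\infty$
\begin{equation}
\begin{aligned}
\int\psi(s)e^{-tD_{0}(s,\hat{s})}\dd\nu_{0}(s) & =K(t)\psi(\hat{s}),\\
\int\varphi(\hat{s})e^{-tD_{0}(s,\hat{s})}\dd\nu_{0}(\hat{s}) & =K(t)\varphi(s).
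\end{aligned}\label{eq:eigen}
\end{equation}
Let $\Theta$ be the set of $(z,y)\in\mathcal{C}\times p^{\perp}$ with
$R(z)q+y\in\Omega$. Then $\Theta$ is convex, the function
\[
A(z,y)=A_{0}\left(R(z)q+y\right)
\]
has positive definite Hesse matrix, and $J_{t}=J_{t}^{*}=\tau K(t)/t$.
\end{lem}

\begin{IEEEproof}
The set $\Theta$ is convex because $R$ is concave and
$\Omega+cq\subseteq\Omega$. We use the coordinates
\[
s=R(z)q+y,\qquad\omega=z/R(z).
\]
Since $R(z)=\varphi(s)$, they identify $\Theta$ with $\Omega\times H$. The
differential of $R$ at $\hat{z}$ is $\langle\hat{\omega},\cdot\rangle$.
Therefore
\begin{multline*}
(\theta-\hth)\cdot\nabla A(\hth)
=\left(\langle\hat{\omega},z-\hat{z}\rangle q+y-\hat{y}\right)\cdot\nabla A_{0}(\hat{s})\\
=(s-\hat{s})\cdot\nabla A_{0}(\hat{s})-\varphi(s)\psi(\hat{s})(\cosh\delta-1),
\end{multline*}
where $\delta$ is the distance from $\omega$ to $\hat{\omega}$. Thus
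\begin{equation}
D_{A}(\theta,\hth)=D_{0}(s,\hat{s})+\varphi(s)\psi(\hat{s})(\cosh\delta-1).\label{eq:split}
\end{equation}
The quadratic part shows that the Hessian metric of $A$ is the sum of the
Hessian metric of $A_{0}$ and $\varphi\psi$ times the metric of $H$. It is
positive definite. Because $H$ has dimension two,
\begin{equation}
\mathrm{d}\nu=\varphi(s)\psi(s)\dd\nu_{0}(s)\dd\omega.\label{eq:vol}
\end{equation}
Integrating over $H$ by (\ref{eq:hyp}) we get
\begin{align*}
J_{t}(\hth) & =\frac{\tau}{t}\int\frac{\psi(s)}{\psi(\hat{s})}e^{-tD_{0}(s,\hat{s})}\dd\nu_{0}(s),\\
J_{t}^{*}(\theta) & =\frac{\tau}{t}\int\frac{\varphi(\hat{s})}{\varphi(s)}e^{-tD_{0}(s,\hat{s})}\dd\nu_{0}(\hat{s}).
\end{align*}
Now apply (\ref{eq:eigen}).
\end{IEEEproof}

The conditions (\ref{eq:eigen}) are linear in $p$ and in $q$. They
therefore survive when we mix several directions, whereas a symmetry that
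scales one direction in general does not. This leads to our main theorem.

\begin{thm}
\label{thm:main}Let $d\geq4$, $k=d-2$ and $a>1$. Let $w$ be a probability
vector with $k$ positive entries, different from $(\frac12,\frac12)$. Let
$\Theta$ be the set of $(z,y)\in\mathcal{C}\times w^{\perp}$ with
$R(z)+y_{i}>0$ for all $i$. Then
\begin{equation}
A(z,y)=-a\sum_{i=1}^{k}\ln\left(\sqrt{z_{0}^{2}-z_{1}^{2}-z_{2}^{2}}+y_{i}\right)\label{eq:main}
\end{equation}
is the cumulant generating function of a regular $d$-dimensional
exponential family with the following properties.
\begin{enumerate}
\item The three approaches coincide from sample size 1.
\item The family is self-conjugated.
\item The orbits of its symmetry group have dimension three, so it is not a
transformation model.
\item It is not equivalent to a product of two families of positive
dimension.
\item Two of these families are equivalent if and only if they have the
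same $a$ and, up to order, the same $w$.
\end{enumerate}
\end{thm}

The proof is given in Section \ref{sec:hyp}. In Section \ref{sec:channel}
we find further examples among ordinary Gaussian models, and in Section
\ref{sec:centered} we decide the question for all centered Gaussian linear
concentration models. We do not claim a complete list of the families in
which the approaches coincide. Nor do we prove that four is the smallest
dimension in which a transitive group can be absent.

In dimension one the picture is known. The renormalized saddle point
approximation is exact at all sample sizes only for the Gaussian, Gamma and
inverse Gaussian families \cite{Daniels1980,Blaesild1985}. CNML is Bayesian
only for the Gaussian, Gamma and Poisson-exponential families
\cite{Bartlett2013}. Harremo\"es \cite{Harremoes2018} explained the two
lists by conjugation, and connected agreement with frequentist inference to
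self-conjugation of the first two families. These two also appear in
Lindley's theorem \cite{Lindley1958}, by which a one-parameter fiducial
distribution is a posterior only when the model can be transformed into a
location model. In higher dimensions, exact saddle point formulas are known
for reproductive models \cite{BNB1983,Blaesild1985} and transformation
models \cite{BN1983}, and exact probability matching is usually derived
from invariance \cite{Severini2002}. The Wishart families are
self-conjugated \cite{Letac2022}, and the existence of conjugated families
is studied in \cite{Letac2022,Yahata2027}. All earlier examples known to us
in which the three approaches coincide are transformation models.

Formula (\ref{eq:hyp}) is the normalization of the hyperboloid distribution
\cite{Jensen1981}. It is an elementary instance of exact stationary phase,
as studied in \cite{DH1982,KO2023}. A phenomenon similar to ours is known
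in the theory of zeta functions, where Kogiso and Sato \cite{Kogiso2016}
obtained functional equations for polynomials that do not come from a group
with an open orbit.

\section{The hyperboloid-Gamma families}
\label{sec:hyp}

We call the families of Theorem \ref{thm:main} \emph{hyperboloid-Gamma
families}. For $b>1$ we will use the following measure on $(0,\infty)$ and
its total mass:
\[
\mathrm{d}\gamma_{b}(u)=e^{-b(u-1-\ln u)}\frac{\mathrm{d}u}{u},\qquad
G(b)=\frac{\Gamma(b)e^{b}}{b^{b}}.
\]
The functional equation of the Gamma function gives
\begin{equation}
\int u^{-1}\dd\gamma_{b}(u)=\frac{b}{b-1}\,G(b).\label{eq:inv}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
\emph{Existence and agreement.} In Lemma \ref{lem:lift} take
$\Omega=(0,\infty)^{k}$, $A_{0}(s)=-a\sum\ln s_{i}$, $p=w$ and
$q=(1,\dots,1)$. Then
\[
\varphi(s)=\sum w_{i}s_{i},\qquad\psi(s)=a\sum s_{i}^{-1}.
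\]
Put $u_{i}=s_{i}/\hat{s}_{i}$. We have $D_{0}=a\sum(u_{i}-1-\ln u_{i})$ and
$\mathrm{d}\nu_{0}=a^{k/2}\prod\mathrm{d}s_{i}/s_{i}$. Whether we integrate
over $s$ or over $\hat{s}$, the measure $e^{-tD_{0}}\dd\nu_{0}$ becomes
$a^{k/2}\prod\mathrm{d}\gamma_{at}(u_{i})$. Moreover
\begin{equation}
\psi(s)=\sum_{j}\frac{a}{\hat{s}_{j}}\,u_{j}^{-1},\qquad
\varphi(\hat{s})=\sum_{j}w_{j}s_{j}\,u_{j}^{-1}.\label{eq:mix}
\end{equation}
By (\ref{eq:inv}) all the functions $u_{j}^{-1}$ have the same integral.
Hence (\ref{eq:eigen}) holds for every $t\geq1$, and
\begin{equation}
J_{t}=J_{t}^{*}=\frac{\tau a^{1+k/2}}{at-1}\,G(at)^{k}.\label{eq:C}
\end{equation}
At a boundary point of $\Theta$ some $s_{i}$ vanishes. This includes the
points with $R(z)=0$, since $R(z)=\varphi(s)$. Thus $A\to\infty$ at the
boundary. Remark \ref{rem:exist} shows that the family exists and is
regular, and Lemma \ref{lem:key} gives property 1.

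\emph{Self-conjugation.} If $\theta$ has coordinates $(s,\omega)$, let
$\theta^{\dagger}$ have coordinates $(s^{\dagger},\omega)$, where
$s_{i}^{\dagger}=1/(w_{i}s_{i})$. This is an involution of $\Theta$, and
$\psi(s)=a\varphi(s^{\dagger})$. On $\R^{3}\times w^{\perp}$ consider the
non-degenerate form
\[
[\theta,\theta']=\langle z,z'\rangle+\sum w_{i}y_{i}y_{i}'.
\]
The numbers $y_{i}^{\dagger}-s_{i}^{\dagger}$ do not depend on $i$, and
$w\cdot y'=0$. Therefore
\[
\theta'\cdot\nabla A(\theta)=-\psi(s)\langle\omega,z'\rangle-a\sum\frac{y_{i}'}{s_{i}}
=-a[\theta^{\dagger},\theta'].
\]
So there is a linear bijection $B$ with
$B\nabla A(\theta)=\theta^{\dagger}$. Since
$\theta\cdot\nabla A(\theta)=-ak$, we get for $x=\nabla A(\theta)$
\[
A^{*}(x)=-ak-A(\theta)=A(Bx)-ak-a\sum\ln w_{i}.
\]
This is property 2.

\emph{Equivalences.} Let $L$ be an equivalence from the family given by
$(a,w)$ to the family given by $(a',w')$. By Lemma \ref{lem:affine} it is
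affine, so the dimensions agree. The closure of each parameter space is a
cone that contains no line. Hence $L$ maps apex to apex and is linear.
Replacing $\theta$ by $c\theta$ adds $k(a-a')\ln c$ to the affine function
$A'\circ L-A$. Therefore $a=a'$ and this function is constant. With
$\Delta=\prod(R+y_{i})$ we obtain
\begin{equation}
\Delta'\circ L=\kappa\Delta\quad\text{for some }\kappa>0.\label{eq:Delta}
\end{equation}

Let $F$ be the field of real rational functions of $\theta$. The quadratic
form $R^{2}$ has rank three and is irreducible, so $F(R)$ is a quadratic
extension of $F$. The conjugate of $\Delta$ over $F$ is $\prod(y_{i}-R)$.
The function $R$ and linear coordinates on $w^{\perp}$ are algebraically
independent. By unique factorization, $\Delta\in F$ would imply
$y_{1}=-y_{j}$ on $w^{\perp}$ for some $j$. Up to a factor the only linear
relation among the $y_{i}$ is $w\cdot y=0$, so this happens only in the
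excluded case $w=(\frac12,\frac12)$. Thus $F(\Delta)=F(R)$, and the same
holds for $\Delta'$.

Now (\ref{eq:Delta}) gives $F(R\circ L)=F(R)$, so $(R\circ L)^{2}/R^{2}$ is
a square in $F$. Numerator and denominator are irreducible polynomials, and
hence they are proportional. Scalings are symmetries, so we may assume that
$R\circ L=R$. Then $L$ respects the kernel $\{z=0\}$ of $R^{2}$. Its
$z$-component is therefore $\Lambda z$, where $\Lambda$ is a Lorentz
transformation that preserves $\mathcal{C}$.

Write $\ell_{i}=y_{i}'\circ L$. Multiplying (\ref{eq:Delta}) by its
conjugate gives
\[
\prod(R^{2}-\ell_{i}^{2})=\kappa^{2}\prod(R^{2}-y_{i}^{2}).
\]
The factors have rank four and are irreducible. After renumbering we have
$R^{2}-\ell_{i}^{2}=c_{i}(R^{2}-y_{i}^{2})$. Then $(1-c_{i})R^{2}$ has rank
at most two, so $c_{i}=1$ and $\ell_{i}=\pm y_{i}$. Both sides of
(\ref{eq:Delta}) are now polynomials in $R$ and $y$. By unique
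factorization the $\ell_{i}$ are a permutation of the $y_{i}$. Comparing
the linear relations shows that the same permutation takes $w$ to $w'$.

Thus every equivalence has the form
\begin{equation}
(z,y)\mapsto c\,(\Lambda z,\Pi y),\qquad c>0,\label{eq:aut}
\end{equation}
where $\Pi$ is a permutation matrix with $\Pi w=w'$. Conversely, all these
maps are equivalences when $a=a'$. This proves property 5. The orbit of
$(s,\omega)$ is a finite union of sets $\{c\Pi s\mid c>0\}\times H$, which
proves property 3.

\emph{Products.} Suppose that the family is equivalent to a product. By
Lemma \ref{lem:affine} there are linear coordinates in which
$\Theta=\Theta_{1}\times\Theta_{2}$ and $D_{A}=D_{1}+D_{2}$. Since $D_{A}$
is scale invariant, so is $D_{1}$. Hence
$(\theta_{1},\theta_{2})\mapsto(e^{v}\theta_{1},\theta_{2})$ is a
one-parameter group of symmetries, and its generator has exactly two
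distinct eigenvalues. The generator of a one-parameter Lorentz group has
eigenvalues $0,\pm\eta$ with $\eta\in\CC$. By (\ref{eq:aut}) every
generator of symmetries therefore has one or three distinct eigenvalues.
This contradiction proves property 4.
\end{IEEEproof}

For the excluded vector $w=(\frac12,\frac12)$ formula (\ref{eq:main})
becomes $-a\ln(z_{0}^{2}-z_{1}^{2}-z_{2}^{2}-y_{1}^{2})$. This is the
Wishart family of complex $2\times2$ matrices. Moving $w$ destroys its
transitive group but leaves (\ref{eq:C}) unchanged. In particular, the
distribution of the likelihood ratio remains the same at every sample size.

The agreement is not limited to divergence balls. It holds for a pivot with
$d-1$ components.

\begin{cor}
In a hyperboloid-Gamma family with $m$ observations, put
$u_{i}=s_{i}/\hat{s}_{i}$ and
$T=m\varphi(s)\psi(\hat{s})(\cosh\delta-1)$. A region defined by a
measurable condition on $(u_{1},\dots,u_{k},T)$ that is symmetric in the
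$u_{i}$ has posterior probability equal to its coverage probability.
\end{cor}

\begin{IEEEproof}
By (\ref{eq:hyp}), (\ref{eq:split}) and (\ref{eq:vol}), the variable $T$ is
standard exponential and independent of $u$ under both the sampling
distribution and the posterior. By (\ref{eq:mix}) the distribution of $u$
is a mixture over an index $j$. Given $j$, the $u_{i}$ are independent
Gamma variables with rate $am$. Their shape is $am$, except that $u_{j}$
has shape $am-1$. The mixture weights are proportional to $w_{j}s_{j}$
under the sampling distribution and to $1/\hat{s}_{j}$ under the posterior.
The probability of a symmetric event does not depend on the weights.
\end{IEEEproof}

For instance, the simultaneous bounds $s_{i}\leq c\,\hat{s}_{i}$ for all
$i$ form a credible region and a confidence region of the same level. The
proof also shows how to simulate an observation. With $m=1$, draw $j$ and
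the Gamma variables and put $\hat{s}_{i}=s_{i}/u_{i}$. Then draw
$\hat{\omega}$ from the hyperboloid distribution with center $\omega$ and
concentration $\varphi(s)\psi(\hat{s})$, and return $x=\nabla A(\hth)$.

\section{The complex Gaussian channel families}
\label{sec:channel}

Consider $k$ parallel channels with inputs and outputs
\[
X_{i}=\mu_{i}+s_{i}^{-1/2}N_{i},\qquad Y_{i}=\alpha_{i}+\beta_{i}X_{i}+N_{i}'.
\]
The noise variables are independent circular complex Gaussian variables of
variance 1. Both inputs and outputs are observed. The precisions $s_{i}>0$
are unknown, and the gain vector $\beta$ is an unknown element of a complex
linear code $V\subseteq\CC^{k}$ of dimension $r$. The offsets
$\mu_{i},\alpha_{i}\in\CC$ are unknown for $i\leq r$ and are zero for
$i>r$.

We call $V$ \emph{generic} if $0<r<k$ and any $r$ coordinate functions are
linearly independent on $V$. For example, the responses at $k>r$ distinct
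frequencies of a filter with $r$ taps form a generic code.

\begin{thm}
\label{thm:channel}For every $V$ the channel family is a regular
exponential family of dimension $k+6r$ in which the three approaches
coincide from sample size 2. If $V$ is generic, the family is neither a
transformation model nor self-conjugated. Moreover, the generic codes with
the same $k$ and $r$ that give an equivalent family lie in finitely many
orbits of the group of invertible diagonal matrices.
\end{thm}

\begin{IEEEproof}
Expanding the log-density gives the natural parameters $\beta\in V$ and
$b_{i}=s_{i}+|\beta_{i}|^{2}$ for $i\leq k$, together with $\alpha_{i}$ and
$s_{i}\mu_{i}-\alpha_{i}\bar{\beta}_{i}$ for $i\leq r$. The only
constraints are $b_{i}>|\beta_{i}|^{2}$. The cumulant generating function
$\sum(s_{i}|\mu_{i}|^{2}+|\alpha_{i}|^{2}-\ln s_{i})$ tends to infinity at
the boundary. With $u_{i}=s_{i}/\hat{s}_{i}$ the chain rule for divergence
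gives
\begin{multline*}
D_{A}=\sum_{i}\Big(u_{i}-1-\ln u_{i}+s_{i}|\mu_{i}-\hat{\mu}_{i}|^{2}\\
+\frac{|\beta_{i}-\hat{\beta}_{i}|^{2}}{\hat{s}_{i}}
+\big|\alpha_{i}-\hat{\alpha}_{i}+(\beta_{i}-\hat{\beta}_{i})\hat{\mu}_{i}\big|^{2}\Big).
\end{multline*}
Its quadratic part is positive definite, so the family is regular.

Let the columns of $W$ be an orthonormal basis of $V$. The Cauchy-Binet
formula gives
\begin{equation}
f(s):=\det\left(W^{*}\diag(s)^{-1}W\right)=\sum_{|I|=r}c_{I}\prod_{i\in I}s_{i}^{-1},\label{eq:CB}
\end{equation}
where $c_{I}$ is the squared modulus of the minor of $W$ with rows $I$. The
real determinant of a Hermitian form is the square of its complex
determinant. Hence
\[
\mathrm{d}\nu=2^{3r}f(s)\prod_{i\leq r}s_{i}\prod_{i\leq k}\frac{\mathrm{d}s_{i}}{s_{i}}
\dd\mu\dd\alpha\dd\beta.
\]
In $J_{t}$ we integrate over $\alpha$, then over $\mu$ and $\beta$. In
$J_{t}^{*}$ we integrate over $\hat{\alpha}$, then over $\hat{\mu}$ and
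$\hat{\beta}$. These Gaussian integrals leave
\begin{align*}
J_{t} & =\left(\frac{\tau}{t}\right)^{3r}\int\frac{f(s)}{f(\hat{s})}\prod_{i\leq k}\mathrm{d}\gamma_{t}(u_{i}),\\
J_{t}^{*} & =\left(\frac{\tau}{t}\right)^{3r}\int\prod_{i\leq r}u_{i}^{-1}\prod_{i\leq k}\mathrm{d}\gamma_{t}(u_{i}).
\end{align*}
By (\ref{eq:CB}), $f(s)/f(\hat{s})$ is a convex combination of products of
$r$ distinct factors $u_{i}^{-1}$, with weights that depend only on
$\hat{s}$. For $t>1$ formula (\ref{eq:inv}) gives
\[
J_{t}=J_{t}^{*}=\left(\frac{\tau}{t}\right)^{3r}\left(\frac{t}{t-1}\right)^{r}G(t)^{k}.
\]
Lemma \ref{lem:key} now applies with $m_{0}=2$.

Let $V$ and $V'$ be generic with the same $k$ and $r$, and let $L$ be an
equivalence of their families. It is affine, with linear part $L_{0}$, say.
The boundary of $\Theta$ lies on the zero sets of the irreducible quadratic
polynomials $s_{i}=b_{i}-|\beta_{i}|^{2}$, and it contains an open piece of
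each. Therefore $s_{i}'\circ L=\kappa_{i}s_{\sigma(i)}$ for a permutation
$\sigma$ and constants $\kappa_{i}>0$. The quadratic terms give
$|\beta_{i}'\circ L_{0}|^{2}=\kappa_{i}|\beta_{\sigma(i)}|^{2}$. Hence
$\beta_{i}'\circ L_{0}$ equals $g_{i}\beta_{\sigma(i)}$ or
$g_{i}\bar{\beta}_{\sigma(i)}$, where $|g_{i}|^{2}=\kappa_{i}$. Thus
\[
V'=\diag(g)\tilde{V},
\]
where $\tilde{V}$ is one of the finitely many sets obtained from $V$ by
permuting the coordinates and conjugating some of them. This proves the
last claim.

For any set of $k-r+1\geq2$ coordinates, the vectors of $V$ supported on
that set form a line. All these coordinates are non-zero on a generator of
the line. It follows that an invertible diagonal matrix that preserves $V$
is scalar. So for a symmetry, $\tilde{V}$ determines $g$ up to a common
factor. The ratio $s_{1}/s_{2}$ therefore takes only finitely many values
on each orbit, and the symmetries are not transitive.

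Finally, the mean value parameters are $E|X_{i}|^{2}$ for $i\leq k$,
$EX_{i}$ and $EY_{i}$ for $i\leq r$, and the projection on $V$ of the
vector with coordinates
$E\bar{X}_{i}Y_{i}=\bar{\mu}_{i}EY_{i}+\beta_{i}/s_{i}$. For fixed $s$ and
$\mu$, the $EY_{i}$ and this projection can take any values. Hence $M$ is
defined by $E|X_{i}|^{2}>|EX_{i}|^{2}$ for $i\leq r$ and $E|X_{i}|^{2}>0$
for $i>r$. Since $r<k$, its boundary contains an open piece of a
hyperplane. The boundary of $\Theta$ contains no such piece, so no affine
bijection maps $M$ onto $\Theta$.
\end{IEEEproof}

Thus self-conjugation, which accounts for the agreement in dimension one,
is not necessary in general. The generic codes form a manifold of real
dimension $2r(k-r)$, and a diagonal orbit has real dimension at most
$2(k-1)$. The inequivalent channel families therefore depend on at least
$2(r-1)(k-r-1)$ real parameters. For $k=8r$ this number is asymptotic to
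$d^{2}/14$.

\section{The centered Gaussian families}
\label{sec:centered}

A \emph{linear concentration model} consists of the Gaussian distributions
on $\R^{N}$ with mean zero whose inverse covariance matrix $\theta$ lies in
a $d$-dimensional linear space $\mathcal{L}$ of symmetric matrices. All
centered undirected Gaussian graphical models are of this kind. After a
linear transformation of the data we may assume that $\mathcal{L}$ contains
the identity matrix. The model is a regular exponential family with
$A(\theta)=-\frac12\ln|\theta|$. In this class agreement does force a
transitive group.

\begin{thm}
In a linear concentration model with $I\in\mathcal{L}$, the three
approaches coincide from some sample size if and only if $\mathcal{L}$ is a
Jordan algebra, i.e.\ is closed under squaring. In that case the symmetries
act transitively.
\end{thm}

\begin{IEEEproof}
Assume that the approaches coincide. Fix a point of $\Theta$ and choose
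linear coordinates in which $\nabla^{2}A$ is the identity at that point.
Subscripts on $A$ denote derivatives there, and repeated indices are
summed. At displacement $v$ we have
\begin{multline*}
\ln|\nabla^{2}A|=A_{iik}v_{k}\\
+\tfrac12(A_{iikl}-A_{ijk}A_{ijl})v_{k}v_{l}+O(|v|^{3}).
\end{multline*}
Laplace's method then gives
\[
\left(\frac{t}{\tau}\right)^{d/2}J_{t}
=1+\frac{3A_{iijj}-4A_{ijk}A_{ijk}}{24\,t}+O(t^{-2}).
\]
The integral $J_{t}^{*}$ is the integral $J_{t}$ formed with $A^{*}$.
Differentiating $\nabla A^{*}\circ\nabla A=\mathrm{id}$ gives
$A_{ijk}^{*}=-A_{ijk}$ and
\[
A_{iijj}^{*}=-A_{iijj}+A_{iik}A_{jjk}+2A_{ijk}A_{ijk}.
\]
By Lemma \ref{lem:key} the two expansions agree, so
\begin{equation}
2A_{iijj}=A_{iik}A_{jjk}+2A_{ijk}A_{ijk}.\label{eq:bartlett}
\end{equation}
This condition is unaffected when $A$ is multiplied by a positive constant
and the coordinates are normalized again. We apply it to $-\ln|\theta|$ at
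$\theta=I$. Let $(E_{i})$ be an orthonormal basis of $\mathcal{L}$ for the
trace inner product, and let $\mathcal{P}$ be the orthogonal projection on
$\mathcal{L}$. Put $E_{ij}=\frac12(E_{i}E_{j}+E_{j}E_{i})$ and
$S=\sum E_{i}^{2}$. Then $A_{ijk}=-2\tr(E_{ij}E_{k})$ and
\begin{align*}
A_{iijj} & =4\tr(S^{2})+2\sum\tr(E_{i}E_{j}E_{i}E_{j})\\
 & =2\Vert S\Vert^{2}+4\sum\Vert E_{ij}\Vert^{2}.
\end{align*}
Equation (\ref{eq:bartlett}) becomes
\[
\Vert S\Vert^{2}+2\sum\Vert E_{ij}\Vert^{2}
=\Vert\mathcal{P}S\Vert^{2}+2\sum\Vert\mathcal{P}E_{ij}\Vert^{2}.
\]
Hence every $E_{ij}$ lies in $\mathcal{L}$, and $\mathcal{L}$ is a Jordan
algebra.

Conversely, let $\mathcal{L}$ be a Jordan algebra. With positive definite
$\theta$ and $\eta$ it also contains $\theta^{-1}$, $\theta^{1/2}$ and
$\eta\theta\eta$. The maps $\theta\mapsto\eta\theta\eta$ are symmetries and
generate a transitive group, so $J_{t}$ and $J_{t}^{*}$ are constant.
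Inversion interchanges the arguments of $D_{A}$ and therefore preserves
$\nu$. Hence $J_{t}=J_{t}^{*}$. The density of $\nu$ is at most a constant
times $\Vert\theta\Vert^{(N-1)d}|\theta|^{-d}$, and
$e^{-tD_{A}(\theta,I)}$ is proportional to
$|\theta|^{t/2}e^{-t\tr(\theta)/2}$. Thus $J_{t}$ is finite for $t\geq2d$,
and Lemma \ref{lem:key} applies.
\end{IEEEproof}

The Jordan algebra models are those that are linear in both the covariance
and its inverse, and they were classified by S.~T. Jensen
\cite{Jensen1988}. Equation (\ref{eq:bartlett}) comes from comparing the
terms of order $1/t$, as in the theory of Bayesian and frequentist Bartlett
corrections \cite{Bickel1990}. For centered Gaussian linear concentration
models this first comparison already produces a transitive group. Theorems
\ref{thm:main} and \ref{thm:channel} show that in general even exact
agreement does not.

\end{document}
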